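# Robustness of convex programs and of finite constrained Markov decision processes under Slater's condition: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of two stability results of Tidball and Altman. The first concerns uniform perturbations of a convex program that is bounded below and has a Slater point. The values converge, and nearly optimal points stay nearly optimal after a small correction. The second concerns constrained Markov decision processes with finitely many states and actions, any chain structure, and a Slater policy for the average cost. As the discount factor tends to one, the discounted value tends to the average-cost value, and the corresponding statements hold for mixtures of deterministic stationary policies. We prove this convergence of values by switching to a stationary policy at a geometric time. No linear programming, dynamic programming or ergodic theory is used.

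**Key-words:** Convex optimization. Sensitivity analysis. Constrained Markov decision processes. Vanishing discount.

## 1 Introduction

Let a constrained minimization problem be approximated by a sequence of others. Tidball and Altman [14] studied three questions:

- (i) Do the optimal values converge?
- (ii) Can a nearly optimal solution of an approximating problem be corrected into one of the limit problem, and conversely?
- (iii) Are limits of nearly optimal solutions nearly optimal?

They answered them for uniform approximations of a convex program that is bounded below and satisfies Slater's condition, assuming lower semicontinuity for (iii). They then treated finite multichain constrained Markov decision processes (MDPs), again under Slater's condition, as the discount factor tends to one. We reprove both results. Our Theorems 3.1, 3.2, 4.1 and 5.1 are their Theorems 3.1, 3.2, 4.1 and 5.3, with explicit constants in the optimality bounds.

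The main simplification concerns MDPs. The proof in [14] reduces the discounted and the average problem to two linear programs over the same simplex. It imports for this purpose:

- the extreme points of the set of discounted occupation measures [6, 10];
- the description of all limiting state-action frequencies in multichain models [8, 9], together with a result of [3];
- the equality of Abel and Cesàro limits for finite Markov chains.

Our proof of the convergence of values needs none of these, and makes no reduction to a special class of policies. A discounted occupation measure is the law of the state and action at a geometric time, and for a discount factor near one it is close to an invariant distribution. If the controller switches at that time to the stationary policy of the invariant distribution, all its average costs are close to the original discounted costs. Apart from this observation, the proof uses one convergent subsequence, one summation by parts and one convex combination.

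The same switching lemma yields the Abel–Cesàro equality, and then the statements on policies. A determinant identity is needed only at the end, to show that the Slater policy can be chosen among the mixed policies, as it is in [14].

For convex programs we claim no new device. Moving towards a Slater point is the method of [14], and goes back at least to Robinson [13]. We use it in one non-asymptotic inequality, which replaces the limiting arguments of [14, Sections 3.1 and 3.2] and also serves for MDPs.

We close with related work. Earlier results on the limit in the discount factor are in [1, 4], and a Lagrangian treatment under ergodicity assumptions is in [2]. The report [14] has a later journal version [15], which we have not consulted; our comparisons are with the report. Krass and Vrieze [11] used policies that switch to a stationary tail at a randomly drawn time in order to attain prescribed frequencies. The closest argument to ours is that of Venel and Ziliotto [16], which builds on Renault and Venel [12]. In an unconstrained problem, they approach an invariant limit of occupation measures and then change strategy. Our contribution is to apply this idea at the geometric time defined by the discount factor, where it controls the objective and all the constraints together. The determinant identity is a form of [5, Lemma 3.2]. Everything we use is proved below.

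## 2 The model

Let $U$ be a convex subset of a real vector space. Let $C,C_n:U\to\mathbb R$, $D,D_n:U\to\mathbb R^K$ and $V,V_n\in\mathbb R^K$. Inequalities and upper limits of vectors are componentwise. A scalar added to a vector is added to every component, and $\|\cdot\|$ is the maximum norm. Put

$$\Delta=\{u\in U: D(u)\le V\},\qquad \Delta_n=\{u\in U: D_n(u)\le V_n\},$$

$$R=\inf_{\Delta}C,\qquad R_n=\inf_{\Delta_n}C_n,$$

with $\inf\emptyset=+\infty$. A point $u$ is *$\epsilon$-optimal for $R_n$* if $u\in\Delta_n$ and $C_n(u)\le R_n+\epsilon$, and likewise for $R$. The hypotheses **(H)** are the following.

**(H1)** $C$ and the components of $D$ are convex, and $C\ge -M$ for some constant $M$.

**(H2)** There are $v\in U$ and $\eta>0$ with $D(v)\le V-\eta$.

**(H3)** The following errors tend to zero:

$$e_n=\sup_{u\in\Delta\cup\Delta_n}\max\Big\{|C_n(u)-C(u)|,\ \big\|(D_n(u)-V_n)-(D(u)-V)\big\|\Big\}.$$

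These follow from hypotheses (1)–(8) of [14]. The functions $C_n$ and $D_n$ need not be convex. Note that $-M\le R\le C(v)$.

## 3 Approximation theorems

For $0\le\delta\le\eta$ and $u\in U$, let $\lambda_\delta(u)$ be the least $\lambda\in[0,1]$ such that

$$\lambda D(v)+(1-\lambda)D(u)\le V-\delta. \tag{1}$$

It exists because the solutions form a closed set containing $1$. The correction map of [14] and our constant are

$$\pi_\delta(u)=\lambda_\delta(u)\,v+(1-\lambda_\delta(u))\,u,\qquad \kappa=\frac{C(v)+M}{\eta}.$$

**Theorem 3.1** *Assume (H). If $e_n\le\eta$, then $|R_n-R|\le(1+\kappa)e_n$. In particular $R_n\to R$.*

**Theorem 3.2** *Assume (H), and let $\epsilon\ge0$ and $0<\delta<\eta$.*

*i) If $e_n\le\delta$ and $u$ is $\epsilon$-optimal for $R_n$, then $\pi_\delta(u)$ is $(\epsilon+(3\kappa+2)\delta)$-optimal for $R$.*

*ii) If $e_n\le\delta$ and $u$ is $\epsilon$-optimal for $R$, then $\pi_\delta(u)$ is $(\epsilon+(2\kappa+2)\delta)$-optimal for $R_n$.*

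*iii) Let $U$ carry a topology, and let $u_n$ be $\epsilon_n$-optimal for $R_n$ with $\limsup\epsilon_n\le\epsilon$. If $u\in U$ is a limit point of $(u_n)$ at which $C$ and $D$ are lower semicontinuous, then $u$ is $\epsilon$-optimal for $R$.*

For a sequence as in iii), we eventually have $\epsilon_n\le\epsilon+\delta$ and $e_n\le\delta$. So i) shows that $\pi_\delta(u_n)$ is eventually $O(\epsilon+\delta)$-optimal, which is the formulation in [14].

### 3.1 An auxiliary inequality

**Lemma 3.1** *Assume (H1) and (H2). If $0\le\delta\le\eta$, $e\ge0$ and $D(u)\le V+e$, then*

$$D(\pi_\delta(u))\le V-\delta,\qquad C(\pi_\delta(u))\le C(u)+\kappa(\delta+e).$$

**Proof.** The first inequality follows from (1) and convexity. The number $\lambda=(\delta+e)/(\eta+e)$ satisfies (1), because $\lambda(V-\eta)+(1-\lambda)(V+e)=V-\delta$. Hence $\lambda_\delta(u)\le(\delta+e)/\eta$, and

$$C(\pi_\delta(u))-C(u)\le\lambda_\delta(u)\,(C(v)-C(u))\le\lambda_\delta(u)\,(C(v)+M)\le\kappa(\delta+e).\qquad\blacksquare$$

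### 3.2 Proof of the theorems

Let $e_n\le\eta$. Every $u\in\Delta_n$ satisfies

$$D(u)\le V+e_n,\qquad C(u)\le C_n(u)+e_n. \tag{2}$$

So for $u\in\Delta_n$ and $0\le\delta\le\eta$, Lemma 3.1 gives

$$\pi_\delta(u)\in\Delta,\qquad C(\pi_\delta(u))\le C_n(u)+e_n+\kappa(\delta+e_n). \tag{3}$$

For $u\in\Delta$ and $e_n\le\delta\le\eta$, the lemma with $e=0$ puts $\pi_\delta(u)$ in $\Delta$ with slack $\delta\ge e_n$. Therefore

$$\pi_\delta(u)\in\Delta_n,\qquad C_n(\pi_\delta(u))\le C(u)+e_n+\kappa\delta. \tag{4}$$

Take $\delta=0$ in (3) and $\delta=e_n$ in (4), and take infima over $u$. This proves Theorem 3.1. Inserting its bound in (3) and (4), with $e_n\le\delta$, gives i) and ii) of Theorem 3.2.

For iii), (2) and Theorem 3.1 give $\limsup D(u_n)\le V$ and $\limsup C(u_n)\le R+\epsilon$. By lower semicontinuity, $D(u)\le V$ and $C(u)\le R+\epsilon$. ∎

**Remark 3.1** Part iii) needs lower semicontinuity only for the restrictions to $\{u,u_1,u_2,\dots\}$. In [14] it is assumed on a union of feasible sets, but the proof uses it at the limit point, and the statement must be read in that way. For example, let all the problems have $U=[0,1]$, $C(u)=-u$, $V=1$, $D=0$ on $[0,1)$ and $D(1)=2$. Then the $1/n$-optimal points $1-1/n$ have an infeasible limit.

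**Remark 3.2** Only one-sided errors enter (2)–(4). Hence the proof also covers varying domains $U_n$ [14, Theorems 3.4 and 3.5]. There one is given maps $\sigma_1^n:U_n\to U$ and $\sigma_2^n:U\to U_n$ that increase the cost and the constraint violations by at most $e_n\to0$, on $\Delta_n$ and on $\Delta$ respectively. Write $\pi_\delta\circ\sigma_1^n$ in (3), $\sigma_2^n\circ\pi_\delta$ in (4), and $\sigma_1^n(u_n)$ in iii). The variant [14, Theorem 3.3] plays no part in the main results and is not considered here.

## 4 Constrained MDPs: the limit in the discount factor

Consider finite sets $\mathbf X$ of states and $\mathbf A$ of actions, transition probabilities $P_{xay}$, and a fixed initial distribution $\beta$. Nothing is assumed about the chain structure. A policy chooses the action $A_t$ at random according to the history up to the state $X_t$. It may also use independent random variables drawn before time 1.

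For a distribution $f$ on $\mathbf X\times\mathbf A$, write $f(x)=\sum_a f(x,a)$. The laws $\mu_t$ of $(X_t,A_t)$ under any policy satisfy

$$\mu_1(y)=\beta(y),\qquad \mu_{t+1}(y)=\sum_{x,a}\mu_t(x,a)P_{xay}. \tag{5}$$

Conversely, take a nonnegative solution of (5). Use action $a$ in state $x$ at time $t$ with probability $\mu_t(x,a)/\mu_t(x)$, and act arbitrarily if $\mu_t(x)=0$. By induction on $t$, this Markov policy has the laws $\mu_t$, as observed by Derman and Strauch [7].

All costs below depend only on $(\mu_t)$, so the additional randomization does not change any value. We identify policies having the same laws. The set $\mathbf U$ of policies is then the convex set of nonnegative solutions of (5).

Let $r=(c,d):\mathbf X\times\mathbf A\to\mathbb R\times\mathbb R^K$ be the immediate costs. Put $B=\max\|r(x,a)\|$ and $f\cdot r=\sum_{x,a}f(x,a)r(x,a)$. For $u=(\mu_t)$ and $0\le\alpha<1$, define

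$$f_\alpha^u=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\mu_t,\qquad J^T(u)=\frac1T\sum_{t=1}^T\mu_t\cdot r.$$

The discounted and the expected average costs are

$$J_\alpha(u)=(C_\alpha(u),D_\alpha(u))=f^u_\alpha\cdot r,\qquad J_{ea}(u)=(C_{ea}(u),D_{ea}(u))=\limsup_{T\to\infty}J^T(u).$$

The problem $\mathrm{COP}_\alpha$ is to minimize $C_\alpha$ over $\mathbf U$ subject to $D_\alpha\le V$, and $R_\alpha$ is its value. Define $\mathrm{COP}_{ea}$ and $R_{ea}$ in the same way. Slater's condition is imposed on the average cost, as in the proof in [14]:

$$D_{ea}(v)\le V-\eta\quad\text{for some } v\in\mathbf U \text{ and } \eta>0. \tag{6}$$

**Theorem 4.1** *(Convergence of the value) If (6) holds, then $\lim_{\alpha\to1}R_\alpha=R_{ea}$.*

The proof and the results on policies are given in the next section.

## 5 Convergence of values and of policies

The maps $J^T$ and $J_\alpha$ are affine on $\mathbf U$. Hence $J_{ea}$ is convex, and it is bounded by $B$. Under (6), Lemma 3.1 therefore applies to $\mathrm{COP}_{ea}$ with $M=B$. From now on, $\pi_\delta$ and $\kappa$ refer to this problem.

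We need two identities. Summation by parts gives

$$J_\alpha(u)=\sum_{T\ge1}(1-\alpha)^2\,T\alpha^{T-1}\,J^T(u).$$

The weights sum to one, and each tends to zero as $\alpha\to1$. This yields the classical Abelian inequality

$$\limsup_{\alpha\to1}J_\alpha(u)\le J_{ea}(u). \tag{7}$$

Next, multiplying (5) by the discount weights and summing gives

$$f^u_\alpha(y)=(1-\alpha)\beta(y)+\alpha\sum_{x,a}f_\alpha^u(x,a)P_{xay}. \tag{8}$$

Call a distribution $f$ on $\mathbf X\times\mathbf A$ *invariant* if $f(y)=\sum_{x,a}f(x,a)P_{xay}$ for all $y$. By (8), any limit of distributions $f_{\alpha_n}^{u_n}$ with $\alpha_n\to1$ is invariant.

A stationary policy $p$ is *associated with* a distribution $f$ if $f(x,a)=f(x)p(a|x)$ for all $x,a$. Every distribution has an associated policy.

### 5.1 Switching at a geometric time

**Lemma 5.1** *Let $f$ be invariant and $p$ associated with $f$. Let $u$ be any policy and $0\le\alpha<1$. Draw an independent time $\tau$ with $\Pr(\tau=t)=(1-\alpha)\alpha^{t-1}$ for $t\ge1$. Let $w$ be the policy that follows $u$ at times $t<\tau$ and $p$ at times $t\ge\tau$. Then*

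$$\limsup_{T\to\infty}\|J^T(w)-f\cdot r\|\le B\,\|f^u_\alpha-f\|_1 .$$

**Proof.** Let $G_T(x)$ be the expected average of $r$ over the first $T$ steps of $p$, started at $x$. Then $\|G_T(x)\|\le B$. If $p$ is started from the state distribution $f(\cdot)$, invariance shows that the state-action law is $f$ at every time. Thus

$$\sum_x f(x)G_T(x)=f\cdot r.$$

Under $w$, the state $X_\tau$ has law $f_\alpha^u(\cdot)$. The expected average of $r$ over the times $\tau,\dots,\tau+T-1$ is therefore $\sum_x f^u_\alpha(x)G_T(x)$, which is within $B\|f_\alpha^u-f\|_1$ of $f\cdot r$.

Replacing these times by $1,\dots,T$ adds or removes at most $2\tau$ terms. This changes the expected average by at most $2B\,E[\tau]/T$, which tends to zero. ∎

**Proof of Theorem 4.1.** Let $u$ be feasible for $\mathrm{COP}_{ea}$, and let $0<\delta<\eta$. By Lemma 3.1,

$$D_{ea}(\pi_\delta(u))\le V-\delta,\qquad C_{ea}(\pi_\delta(u))\le C_{ea}(u)+\kappa\delta.$$

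By (7), $\pi_\delta(u)$ is feasible for $\mathrm{COP}_\alpha$ when $\alpha$ is near one, and $\limsup R_\alpha\le C_{ea}(u)+\kappa\delta$. Since $u$ and $\delta$ are arbitrary, $\limsup R_\alpha\le R_{ea}$.

Conversely, let $\ell=\liminf R_\alpha$, which is finite. Choose $\alpha_n\to1$ and $u_n$ feasible for $\mathrm{COP}_{\alpha_n}$ with $C_{\alpha_n}(u_n)\to\ell$. Passing to a subsequence, assume $f^{u_n}_{\alpha_n}\to f$. Then $f$ is invariant, $f\cdot c=\ell$ and $f\cdot d\le V$. Lemma 5.1 provides policies $w_n$ with

$$C_{ea}(w_n)\le\ell+s_n,\qquad D_{ea}(w_n)\le V+s_n,\qquad s_n=B\|f_{\alpha_n}^{u_n}-f\|_1\to0.$$

By Lemma 3.1, $\pi_0(w_n)$ is feasible for $\mathrm{COP}_{ea}$ and costs at most $\ell+(1+\kappa)s_n$. Hence $R_{ea}\le\ell$. ∎

### 5.2 Mixed policies

Let $g^1,\dots,g^L$ be the deterministic stationary policies, and let $S(L)$ be the simplex of probability vectors in $\mathbb R^L$. For $\gamma\in S(L)$, the policy $m(\gamma)$ draws $g^i$ with probability $\gamma_i$ before time 1 and follows it forever. Thus $m(\gamma)=\sum_i\gamma_ig^i$ in $\mathbf U$, and the class $\mathcal U=m(S(L))$ is convex.

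**Theorem 5.1** *Assume (6). Then (6) also holds, with the same $\eta$, for some $v\in\mathcal U$. Define $\pi_\delta$ and $\kappa$ from any such $v$, so that $\pi_\delta$ maps $\mathcal U$ into itself. Let $0<\delta<\eta$, $\alpha_n\to1$ and $\limsup\epsilon_n\le\epsilon$, and put $\epsilon'=\epsilon+(\kappa+1)\delta$.*

*i) If $u_n\in\mathcal U$ is $\epsilon_n$-optimal for $\mathrm{COP}_{\alpha_n}$, then $\pi_\delta(u_n)$ is $\epsilon'$-optimal for $\mathrm{COP}_{ea}$ for all large $n$.*

*ii) For all large $n$, and for every $u\in\mathcal U$ that is $\epsilon$-optimal for $\mathrm{COP}_{ea}$, the policy $\pi_\delta(u)$ is $\epsilon'$-optimal for $\mathrm{COP}_{\alpha_n}$.*

*iii) If $m(\gamma_n)$ is $\epsilon_n$-optimal for $\mathrm{COP}_{\alpha_n}$ and $\gamma_n\to\gamma$, then $m(\gamma)$ is $\epsilon$-optimal for $\mathrm{COP}_{ea}$. In particular, limits of optimal policies are optimal.*

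Optimality here is always with respect to all policies. The existence of $v\in\mathcal U$ is proved in Section 5.3. For the rest we need one consequence of Lemma 5.1.

**Lemma 5.2** *The map $\gamma\mapsto J_{ea}(m(\gamma))$ is affine, and*

$$\rho(\alpha):=\sup_{u\in\mathcal U}\|J_\alpha(u)-J_{ea}(u)\|\to0\quad\text{as }\alpha\to1.$$

**Proof.** Let $g$ be deterministic and stationary. Any sequence $\alpha_n\to1$ has a subsequence along which $f^g_{\alpha_n}$ converges, say to $f$. This $f$ is invariant and is carried by the pairs $(x,g(x))$, so $g$ is associated with it.

Switching from $g$ to $g$ gives $g$ itself. Apply Lemma 5.1 with $u=p=g$ and $\alpha=\alpha_n$, and let $n\to\infty$ along the subsequence. We obtain

$$\lim_{T}J^T(g)=f\cdot r=\lim_n J_{\alpha_n}(g).$$

Consequently $J^T(g)$ and $J_\alpha(g)$ both converge to $J_{ea}(g)$. Both claims follow, since $J^T$ and $J_\alpha$ are affine and there are finitely many $g$. ∎

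**Proof of Theorem 5.1 i)–iii).** Put $s_n=\rho(\alpha_n)+|R_{\alpha_n}-R_{ea}|$. It tends to zero by Lemma 5.2 and Theorem 4.1. If $u_n\in\mathcal U$ is $\epsilon_n$-optimal for $\mathrm{COP}_{\alpha_n}$, then

$$D_{ea}(u_n)\le V+s_n,\qquad C_{ea}(u_n)\le R_{ea}+\epsilon_n+s_n. \tag{9}$$

By Lemma 3.1, $\pi_\delta(u_n)$ is feasible and costs at most $R_{ea}+\epsilon_n+\kappa\delta+(1+\kappa)s_n$. This gives i). Letting $n\to\infty$ in (9) gives iii), because $J_{ea}\circ m$ is continuous.

For ii), Lemma 3.1 shows that $w=\pi_\delta(u)\in\mathcal U$ has $D_{ea}(w)\le V-\delta$ and $C_{ea}(w)\le R_{ea}+\epsilon+\kappa\delta$. As soon as $s_n\le\delta$, it follows that $D_{\alpha_n}(w)\le V$ and $C_{\alpha_n}(w)\le R_{\alpha_n}+\epsilon'$. ∎

### 5.3 A Slater policy in $\mathcal U$

The next lemma is known [6, 10]. We prove it by multilinearity of the determinant, following [5].

**Lemma 5.3** *For every $u\in\mathbf U$ and $0\le\alpha<1$ there is $\gamma\in S(L)$ with $J_\alpha(m(\gamma))=J_\alpha(u)$.*

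**Proof.** Let $p$ be associated with $f^u_\alpha$, and let $\mathbf 1_x$ be the unit row vector at $x$. For a stationary policy $q$, let $\Phi(q)$ be the determinant whose rows are

$$\sum_a q(a|x)\,\big(\mathbf 1_x-\alpha P_{xa\,\cdot}\,,\ c(x,a)\big),\qquad x\in\mathbf X,$$

followed by the row $\big((1-\alpha)\beta,\ C_\alpha(u)\big)$.

For $q=p$, equation (8) shows that the last row is the combination of the others with coefficients $f_\alpha^u(x)$. So $\Phi(p)=0$.

For a deterministic $g$ with transition matrix $P^g$, subtract from the last row the combination of the others with coefficients $f_\alpha^g(x)$. By (8), that row becomes $(0,\ C_\alpha(u)-C_\alpha(g))$. So $\Phi(g)=\det(I-\alpha P^g)\,(C_\alpha(u)-C_\alpha(g))$.

Expanding $\Phi(p)$ in its rows now gives

$$0=\sum_{i=1}^L\omega_i\,\big(C_\alpha(u)-C_\alpha(g^i)\big),\qquad \omega_i=\det(I-\alpha P^{g^i})\prod_x p(g^i(x)|x).$$

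The determinants are positive, since $\det(I-sP^g)$ equals $1$ at $s=0$ and does not vanish for $0\le s<1$. Hence the $\omega_i$ are nonnegative and not all zero. They do not depend on $c$, so the same identity holds for each component of $d$. Take $\gamma=\omega/\sum_i\omega_i$. ∎

**End of the proof of Theorem 5.1.** Let $v\in\mathbf U$ satisfy (6), and let $\alpha_n\to1$. Choose $\gamma_n$ with $J_{\alpha_n}(m(\gamma_n))=J_{\alpha_n}(v)$, and pass to a subsequence with $\gamma_n\to\gamma$. By Lemma 5.2 and (7),

$$J_{ea}(m(\gamma))=\lim_n J_{\alpha_n}(m(\gamma_n))=\lim_n J_{\alpha_n}(v)\le J_{ea}(v).$$

So $m(\gamma)$ satisfies (6) with the same $\eta$. ∎

**Remark 5.1** The last argument applies to any policy in place of $v$. Together with Lemma 5.3 and the compactness of $S(L)$, it shows that each of $\mathrm{COP}_\alpha$ and $\mathrm{COP}_{ea}$ has an optimal policy in $\mathcal U$ whenever it is feasible. Thus the reduction to mixed policies, which is the starting point in [14], is recovered as well.
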